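\documentclass{scrartcl}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\Idx}{\mathcal{I}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\chil}{\operatorname{chil}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{proof}{\noindent\emph{Proof.}}{\hfill $\Box$\medskip}

\begin{document}
\title{Multiplication of $\mathcal{H}^2$-matrices with limited workspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The product of two $\mathcal{H}^2$-matrices of dimension $n$ and rank $k$
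can be approximated with adaptive bases in $\Ord(nk^2)$ operations, at the
price of an intermediate representation that may be larger than the result.
This article determines how much intermediate storage is necessary if the
factors are read-only and the result is written once and never read back.

In this model, every algorithm with $S\geq\log n$ bits of workspace needs
$\Omega(nk\log(n/k)/\log S)$ memory accesses in the worst case, even if it
is randomized and only has to reach a fixed block-relative Frobenius error
below $1/\sqrt{2}$.
A corresponding bound holds for finding a strongly compressed row basis
under a global error bound, provided that each leaf matrix is written in one
piece.
Both results follow from an error bound for the matrix-vector multiplication
that has an optimal leading constant and also covers the Coulomb potential on
a planar grid.

Conversely, for dyadic cluster trees with the standard admissibility
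condition, an expected number of $\Ord(nk^2)$ operations and a workspace of
$\Ord(k^2n^\delta)$ numbers suffice for the adaptive product, for every fixed
$\delta>0$.
For exact products of factors with integer coefficients of $\Ord(\log n)$
bits, the number of accesses matches the lower bound as soon as $S$ exceeds
a fixed power of $k\log n$.
\end{abstract}

% ============================================================
\section{Introduction}

Fast multipole methods \cite{GRRO87} and their algebraic form, the
\emph{$\mathcal{H}^2$-matrices} \cite{HAKHSA00,BO10}, owe their linear
complexity to reuse:
a small amount of data is computed once for every cluster of indices, kept
in storage, and used for all interactions of this cluster.

Algorithms for the product of two $\mathcal{H}^2$-matrices of dimension $n$
and rank $k$ follow the same principle.
If the bases of the result are prescribed, $\Ord(nk^2)$ operations suffice
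\cite{BO06}.
The bases can be adapted by local updates in $\Ord(nk^2\log n)$ operations
\cite{BORE14}, and Ma and Jiao \cite{MAJI19} have proposed a multiplication
that changes the bases in linear complexity.
B\"orm \cite{BO23} reaches $\Ord(nk^2)$ operations with adaptive bases and
local error control for a wide class of block structures by building an
intermediate representation and then coarsening it.
A later variant \cite{BO24} keeps the exact product in the intermediate step
and guarantees a relative error bound for every block.

The operation count is thus optimal with respect to $n$, but the auxiliary
data are expensive.
In the largest experiment of \cite{BO23}, the intermediate bases take about
four times the storage of the original bases and three times that of the
final ones.
B\"orm and Henningsen \cite{BOHE23} observe for a related recompression
algorithm that weight matrices have to be kept during the entire run and can
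outgrow the result, and they compress these weights.
This raises the question whether linear complexity is possible without any
substantial intermediate representation, e.g., by a recursion that keeps only
a few small matrices per level.

This article answers the question in the usual model for time-space
trade-offs \cite{BOCO82,AB91}.
The factors can be read in any order and arbitrarily often, every number of
the result is written once and cannot be read back, and everything else has
to fit into $S$ bits of \emph{workspace}.

We will see that every algorithm of this kind with $S\geq\log n$ needs
\begin{equation}\label{eq:main}
  \Omega\Bigl( nk\,\frac{\log(n/k)}{\log S} \Bigr)
\end{equation}
accesses to the factors and the result (Theorem~\ref{th:lower}).
The algorithm may be randomized, it may choose its accesses depending on the
data, and it only has to reach a fixed block-relative Frobenius error
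$\epsilon<1/\sqrt{2}$.
The construction of the bases is already difficult on its own:
if $k$ is sufficiently large, the same logarithmic factor appears for finding
a row basis that reaches the \emph{global} relative error $\epsilon$ with a
rank of at most a small fraction of $k$, provided that each leaf matrix is
written in one piece.
Both statements rest on Theorem~\ref{th:error}, which also shows that the
Coulomb potential of random charges $\pm1$ on a planar grid cannot be
evaluated to relative accuracy $\epsilon$ in linear time with
$n^{o(1)}$ bits of workspace.

The bound (\ref{eq:main}) has the correct order.
For dyadic cluster trees with the standard admissibility condition, a less
general setting than that of \cite{BO23}, we arrange the adaptive
multiplication so that it takes an expected number of $\Ord(nk^2)$ arithmetic
operations and a workspace of only $\Ord(k^2n^\delta)$ numbers, for any fixed
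$\delta>0$ (Theorem~\ref{th:upper}).
If the compression is omitted, the coefficients are integers with
$\Ord(\log n)$ bits, and $S$ is at least a fixed power of $k\log n$, the
number of accesses is optimal up to a constant factor
(Corollary~\ref{co:tradeoff}).
For bounded rank, a linear number of accesses is therefore possible in this
model if and only if the workspace grows like a positive power of $n$.

Time-space trade-offs for dense linear algebra have been proven by Yesha
\cite{YE84} and Abrahamson \cite{AB91}, using the method of Borodin and Cook
\cite{BOCO82}.
From this method we take the idea of cutting a computation into intervals
and considering all states in which an interval can begin.
These works treat exact results and rely on submatrices of high rank, while
we have to deal with low ranks and large errors.
We therefore use intervals of about $\log n$ different lengths at once and
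add up the errors caused on all scales.
The factor $\log n/\log S$ is familiar from selection in several passes
\cite{MUPA80} and from stack-based algorithms \cite{BKLSS15}.
Our upper bound combines the induced bases and weights of \cite{BO10,BO23}
with multilevel checkpoints \cite{GR92} and with the overlapping tiles
commonly used in stencil computations.

% ============================================================
\section{\texorpdfstring{$\mathcal{H}^2$-matrices}{H2-matrices}}

We fix a dimension $d\geq1$ and use the notation of \cite{BO23} where
possible.
The symbol $\log$ denotes the binary logarithm.

\begin{definition}[Cluster tree]
A \emph{cluster tree} of depth $L\geq2$ is a set $\ct$ of dyadic cubes
$t=2^{-\ell}(p_t+[0,1)^d)\subseteq[0,1)^d$ with $p_t\in\mathbb{Z}^d$ and
\emph{level} $\ell\in\{0,\ldots,L\}$ that contains the parent $t^+$ of each
of its cubes of positive level and has all its leaves on level $L$.
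The set of children of $t$ is denoted by $\chil(t)$.

The leaves carry disjoint non-empty index sets $\hat t$ with at most $k$
elements, and every other cluster carries the union of its children's sets.
The set of the root is $\Idx$, and $n:=\#\Idx$.
\end{definition}

Cubes may be missing, so surfaces are included.
We make the usual assumptions
\begin{equation}\label{eq:standard}
  \#\ct=\Ord(n/k), \qquad L=\Ord(\log n).
\end{equation}
For clusters on the same level we let $\dist(t,s):=\|p_t-p_s\|_\infty$.
Every integer $\rho\geq0$ satisfies
\begin{equation}\label{eq:parents}
  \dist(t,s)\leq2\rho \quad\Longrightarrow\quad \dist(t^+,s^+)\leq\rho.
\end{equation}
We call $t$ and $s$ \emph{neighbours} if $\dist(t,s)\leq1$.
The block $(t,s)$ is \emph{admissible} if $t^+$ and $s^+$ are neighbours,
but $t$ and $s$ are not.
This implies $\dist(t,s)\in\{2,3\}$.
The admissible blocks and the pairs of neighbouring leaves partition
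$\Idx\times\Idx$.

\begin{definition}[$\mathcal{H}^2$-matrix]
A \emph{cluster basis} of rank $k$ consists of matrices $V_t$ with rows
$\hat t$ and at most $k$ columns that are connected by \emph{transfer
matrices} via $V_{t^+}|_{\hat t}=V_tE_t$.
A matrix $X\in\bbbr^{\Idx\times\Idx}$ is an \emph{$\mathcal{H}^2$-matrix} of
rank $k$ if there are cluster bases $(V_{X,t})$ and $(W_{X,s})$ of rank $k$,
with transfer matrices $E_{X,t}$ and $F_{X,s}$, and \emph{coupling matrices}
$S_{X,ts}$ such that
\begin{align*}
  X|_{\hat t\times\hat s} &= V_{X,t}S_{X,ts}W_{X,s}^* &
  &\text{ for all admissible blocks } (t,s).
\end{align*}
It is stored by the transfer and coupling matrices, the \emph{leaf matrices}
$V_{X,t}$, $W_{X,t}$ of all leaves $t$, and the \emph{nearfield matrices}
$X|_{\hat t\times\hat s}$ of all pairs of neighbouring leaves.
\end{definition}

Constants denoted by $C$ and $c$ or hidden in $\Ord$ and $\lesssim$ depend
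only on $d$, on the constants in (\ref{eq:standard}), and on the constant
$C_G$ introduced below.

% ============================================================
\section{Workspace and critical matrices}

A lower bound should not depend on the way an algorithm encodes its
intermediate results.
We therefore allow arbitrary computations free of charge and restrict only
the number of states.

\begin{definition}[Workspace]
\label{de:workspace}
An \emph{algorithm with $S$ bits of workspace} is a machine with at most
$2^S$ states, whose initial state is independent of the input.
The current state determines the next \emph{step}.
A step either reads one number of the input or writes one item of the result,
with position and value given by the state.
An item is a single number or, if the result is an $\mathcal{H}^2$-matrix,
possibly one of the small matrices representing it.
After the step, the machine stops or moves to a new state, according to a
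probability distribution that depends only on the old state and the number
just read.
No position of the result is written twice.
\end{definition}

Every program whose variables, counters and stack fit into $S$ bits is of
this type.
If the storage of the result is used for intermediate values, it has to be
counted as workspace.

We first study the product of a fixed matrix and a vector.
Let $\Omega:=\{0,\ldots,2^L-1\}^d$ and $m:=\#\Omega=2^{dL}$, and consider the
complete cluster tree with one grid point per leaf.
A cluster on level $L-h$ has \emph{height} $h$ and contains $2^{dh}$ points.
If $(i,j)\in\Omega\times\Omega$ lies in an admissible block, $h(i,j)$ denotes
the height of its clusters, and otherwise we let $h(i,j):=0$.
We are interested in matrices for which all heights are about equally
important.

\begin{definition}[Critical matrix]
A symmetric matrix $G\in\bbbr^{\Omega\times\Omega}$ is \emph{critical} with
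constant $C_G$ if $\|G\|_F^2\geq mL/C_G$ and
\begin{equation}\label{eq:critical}
  g_{ij}^2\leq C_G2^{-dh}, \qquad
  |g_{ij}^2-g_{i'j}^2|\leq C_G2^{-dh}\,\frac{\|i-i'\|_\infty}{2^h}
\end{equation}
hold whenever $h=h(i,j)$ and $i,i'$ lie in the same cluster of height $h$.
\end{definition}

\begin{example}[Coulomb potential and model matrix]
\label{ex:model}
A pair in an admissible block of height $h$ satisfies
$2^h<\|i-j\|_\infty<2^{h+2}$, and every cluster of height $h\leq L-2$ belongs
to at least one admissible block.
Hence for $d=2$ the matrix with $g_{ij}=1/\|i-j\|_2$ and $g_{ii}=0$ is
critical.
It corresponds to the single-layer potential on a square.
For any $d$, the \emph{model matrix}
\begin{equation*}
  g_{ij}:=2^{-\lfloor d\,h(i,j)/2\rfloor}
\end{equation*}
is critical, too.
It is an $\mathcal{H}^2$-matrix of rank one with constant basis vectors.
In both cases $C_G$ is independent of $L$.
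\end{example}

Let $G_h$ denote the matrix that keeps only the entries with $h(i,j)=h$.
It has at most $6^d2^{dh}$ non-zero entries per row and column, so
(\ref{eq:critical}) and the bound of the spectral norm by row and column sums
yield
\begin{equation}\label{eq:levelnorms}
  \sum_{j\in\Omega}(G_h)_{ij}^2\lesssim1, \qquad
  \|A\|_2^2\lesssim2^{dh} \quad\text{ if } |a_{ij}|\leq|(G_h)_{ij}|
  \text{ for all } i,j.
\end{equation}
In particular, the rows of $G$ have squared norm $\Ord(L)$, and
$\|G\|_2^2\lesssim m$.

% ============================================================
\section{Error bounds}

Let $G$ be critical, let $S\geq\log m$, and let $x$ be uniformly distributed
in $\{-1,1\}^\Omega$.
We consider an algorithm with $S$ bits of workspace that reads entries of $x$
and writes an approximation $z$ of $Gx$.
Step number $\tau$ \emph{accesses} the index $j_\tau$ if it reads $x_{j_\tau}$
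or writes $z_{j_\tau}$.
The step that writes $z_i$ is denoted by $\tau_i$.

The idea of the proof is that $x_j$ can only contribute to $z_i$ if it has
been read shortly before $\tau_i$, where the meaning of ``shortly'' depends on
$h(i,j)$.
We let
\begin{equation*}
  \gamma:=\lceil6\log S\rceil, \qquad H:=\{2\gamma,\ldots,L-\gamma\},
\end{equation*}
and note $L\leq S$ and $S^6\leq2^\gamma$.

\begin{definition}[Fresh and stale pairs]
For every $h\in\{0,\ldots,L\}$, we split the steps $1,2,\ldots$ into
consecutive \emph{epochs of height $h$} consisting of $2^{d(h+\gamma)}$ steps.
A pair $(i,j)$ with $h=h(i,j)\in H$ is \emph{fresh} if $j$ is accessed before
$\tau_i$ within the epoch of height $h$ that contains $\tau_i$.
Otherwise it is \emph{stale}.
Pairs with $h(i,j)\notin H$ are neither fresh nor stale.
\end{definition}

Epochs of different heights are nested.
We prove that stale pairs contribute almost their full weight $g_{ij}^2$ to
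the squared error, and then that a short computation leaves about half of the
total weight stale.

\paragraph*{Stale pairs.}
The set of stale pairs depends on $x$, since the algorithm may choose its
steps adaptively.
We handle this dependence by a known inequality for self-normalized
martingales, cf.~\cite{PEKLLA04}, and include its short proof.

\begin{lemma}[Martingales]
\label{le:martingale}
Let $\xi_1,\ldots,\xi_m$ be independent uniform signs, let $c_\theta$ be a
function of $\xi_1,\ldots,\xi_{\theta-1}$, and let
$M_\theta:=c_1\xi_1+\ldots+c_\theta\xi_\theta$ and
$Q:=c_1^2+\ldots+c_m^2$.
With probability at least $1-e^{-7S}$ we have
\begin{align}\label{eq:martingale}
  M_\theta^2 &\leq (Q+1/m)\bigl(14S+\ln(1+mQ)\bigr) &
  &\text{ for all } \theta\leq m.
\end{align}
\end{lemma}
\begin{proof}
Let $Q_\theta:=c_1^2+\ldots+c_\theta^2$.
Due to $\cosh(u)\leq e^{u^2/2}$, the sequence
$\exp(\lambda M_\theta-\lambda^2Q_\theta/2)$ is a supermartingale for every
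$\lambda\in\bbbr$.
Averaging over a centered normal variable $\lambda$ of variance $m$ gives the
non-negative supermartingale
\begin{equation*}
  (1+mQ_\theta)^{-1/2}\exp\Bigl(\frac{M_\theta^2}{2(Q_\theta+1/m)}\Bigr)
\end{equation*}
with initial value one.
By the maximal inequality, it reaches $e^{7S}$ with probability at most
$e^{-7S}$, and $Q_\theta\leq Q$ completes the proof.
\end{proof}

In our applications, $Q$ is bounded by a polynomial in $m$ and $S$, so that
(\ref{eq:martingale}) reads $M_\theta^2\lesssim S(Q+1/m)$.

\begin{lemma}[Stale pairs]
\label{le:stale}
The following holds with probability at least $1-8^{-S}$:
if all entries of $z$ have been written after $T\leq mL$ steps, we have
\begin{equation*}
  \|Gx-z\|_2^2\geq\sum_{(i,j)\text{ stale}}g_{ij}^2-C\sqrt{mT}.
\end{equation*}
\end{lemma}
\begin{proof}
We may assume $H\neq\emptyset$.
We draw the initial state and the outcomes of all transitions in advance,
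independently for every step number, state, and value read, and condition on
them.
The behaviour during an epoch then depends only on $x$ and on the state in
which the epoch begins.
Since this state depends on $x$, we treat all states simultaneously.

\emph{Step 1: Three families of martingales.}
Fix $h\in H$, an epoch of height $h$ beginning within the first $mL$ steps,
and an arbitrary state, and run the algorithm through this epoch starting from
this state.
Let $\pi(1),\ldots,\pi(m)$ list the indices in the order of their first
access in this run, followed by the remaining indices in a fixed order.
Since $\pi(\theta)$ is determined by $x_{\pi(1)},\ldots,x_{\pi(\theta-1)}$,
the signs $\xi_\theta:=x_{\pi(\theta)}$ are independent and uniform.
Let $x^\theta$ be the vector that agrees with $x$ in
$\pi(1),\ldots,\pi(\theta)$ and vanishes elsewhere.

Let $O$ be the set of indices written in this run.
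If the chosen state leads to an index being written repeatedly, we count only
the first time.
We denote the $i$-th rows of $G$ and $G_{h'}$ by $g_i$ and $g_i^{h'}$.
For $i\in O$ and $h'\in H$ with $h'\leq h$, let $a_i^{h'}$ be the part of
$g_i^{h'}$ belonging to stale pairs.
Since epochs are nested, it is determined by the run up to $\tau_i$.
We let
\begin{equation*}
  a_i:=a_i^h, \qquad
  b_i:=2g_i-a_i^h-2\sum_{h'\in H,\ h'<h}a_i^{h'},
\end{equation*}
and observe $|b_{ij}|\leq2|g_{ij}|$ and $\langle a_i,b_i\rangle=\|a_i\|_2^2$.
Let $\bar z_i$ be the point of $[-C_1S^{3/2},C_1S^{3/2}]$ closest to $z_i$,
with a constant $C_1$ fixed in Step~2.
We consider the sequences
\begin{align}
  &\langle g_i^{h'},x^\theta\rangle
  &&\text{for } i\in\Omega,\ 0\leq h'\leq L-2,\label{eq:mart1}\\
  &\sum_{i\in O}b_{ij}\langle a_i,x^\theta\rangle
  &&\text{for } j\in\Omega,\label{eq:mart2}\\
  &Z_\theta:=\sum_{i\in O}\Bigl(\langle a_i,x^\theta\rangle
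     \bigl(\langle b_i,x^\theta\rangle-2\bar z_i\bigr)
     -\sum_{\theta'\leq\theta}a_{i\pi(\theta')}b_{i\pi(\theta')}\Bigr).
  \label{eq:mart3}
\end{align}
All of them vanish for $\theta=0$ and have increments of the form
$c_\theta\xi_\theta$.
For the last one, $\xi_\theta^2=1$ yields
\begin{equation}\label{eq:increment}
  c_\theta=\sum_{i\in O}a_{i\pi(\theta)}
           \bigl(\langle b_i,x^{\theta-1}\rangle-2\bar z_i\bigr)
          +\sum_{i\in O}b_{i\pi(\theta)}\langle a_i,x^{\theta-1}\rangle.
\end{equation}
The coefficients $c_\theta$ are functions of $\xi_1,\ldots,\xi_{\theta-1}$.
This is clear for (\ref{eq:mart1}).
In (\ref{eq:mart2}) and (\ref{eq:mart3}), an index $i$ contributes to
$c_\theta$ only if $a_i$ has a non-zero entry in
$\{\pi(1),\ldots,\pi(\theta)\}$.
By the definition of stale pairs, $i$ is then written before any access to
$\pi(\theta)$, and this part of the run is determined by
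$\xi_1,\ldots,\xi_{\theta-1}$.

There are at most $L\cdot mL\cdot2^S$ choices of height, epoch, and state, and
at most $2mL$ sequences for each, i.e., at most $2^{7S}$ in total.
With probability at least $1-(2/e)^{7S}\geq1-8^{-S}$, all of them satisfy
(\ref{eq:martingale}).
From now on we assume this and consider the states that actually occur for
the input $x$.

\emph{Step 2: Bounds for one epoch.}
By (\ref{eq:levelnorms}), the sequences (\ref{eq:mart1}) have $Q\lesssim1$ and
are therefore $\Ord(\sqrt S)$.
Taking $\theta=m$ and summing over $h'$ yields $|(Gx)_i|\leq C_1S^{3/2}$ with
a suitable $C_1$, and thus $\|Gx-\bar z\|_2\leq\|Gx-z\|_2$.

If $a_{i\pi(\theta)}\neq0$, all indices accessed in the epoch before $\tau_i$
are among $\pi(1),\ldots,\pi(\theta-1)$.
For $h'\in H$ with $h'\leq h$ this implies
\begin{equation*}
  \langle a_i^{h'},x^{\theta-1}\rangle
  =\langle g_i^{h'},x^{\theta-1}\rangle-\langle g_i^{h'}-a_i^{h'},x\rangle.
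\end{equation*}
The first term is a value of (\ref{eq:mart1}).
The second is the sum over the fresh pairs, and this is a value of
(\ref{eq:mart1}) for the epoch of height $h'$ containing $\tau_i$.
Both are $\Ord(\sqrt S)$, and we conclude
$|\langle b_i,x^{\theta-1}\rangle-2\bar z_i|\lesssim S^{3/2}$.

By (\ref{eq:levelnorms}), the sequence (\ref{eq:mart2}) has
$Q=\|\sum_{i\in O}b_{ij}a_i\|_2^2\lesssim2^{dh}\sum_{i\in O}g_{ij}^2$.
The second sum in (\ref{eq:increment}) is a value of this sequence for
$j=\pi(\theta)$.
If $O\neq\emptyset$, the coefficients (\ref{eq:increment}) therefore satisfy
\begin{equation*}
  \sum_{\theta=1}^m c_\theta^2
  \lesssim S^3\sum_{j\in\Omega}\Bigl(\sum_{i\in O}|a_{ij}|\Bigr)^2
   +S\sum_{j\in\Omega}\Bigl(2^{dh}\sum_{i\in O}g_{ij}^2+\frac1m\Bigr)
  \lesssim S^32^{dh}\#O,
\end{equation*}
where we have used (\ref{eq:levelnorms}) and $L\leq S$ again.
Now (\ref{eq:martingale}) gives
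\begin{equation}\label{eq:epochbound}
  |Z_m|\lesssim S^2\sqrt{2^{dh}\#O},
\end{equation}
and this is trivially true for $O=\emptyset$.

\emph{Step 3: Summation.}
Due to $2^{d(h+\gamma)}\leq m\leq T$, the computation meets at most
$2T2^{-d(h+\gamma)}$ epochs of height $h$, and their sets $O$ partition
$\Omega$.
By the Cauchy-Schwarz inequality, the sum of (\ref{eq:epochbound}) over these
epochs is $\Ord(S^22^{-\gamma/2}\sqrt{mT})=\Ord(\sqrt{mT}/S)$.
The sum over all $h\in H$ is thus $\Ord(\sqrt{mT})$.

Let $u_i^h:=\langle a_i^h,x\rangle$ and $u:=\sum_{h\in H}u^h$.
We have
\begin{equation*}
  \|Gx-\bar z\|_2^2\geq2\langle u,Gx-\bar z\rangle-\|u\|_2^2
  =\sum_{h\in H}\Bigl\langle u^h,
     2Gx-u^h-2\sum_{h'\in H,\ h'<h}u^{h'}-2\bar z\Bigr\rangle.
\end{equation*}
By the definition of $b_i$, the right-hand side is the sum of $Z_m$ over all
heights and epochs plus $\sum_{h\in H}\sum_{i\in\Omega}\|a_i^h\|_2^2$, and the
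latter is the weight of the stale pairs.
\end{proof}

\paragraph*{Fresh pairs.}
If every $z_i$ is written at the moment when $x_i$ is read for the only time,
at most one of $(i,j)$ and $(j,i)$ can be fresh.
A general algorithm can read repeatedly and write at unrelated times.
We show by an entropy increment argument, as used for regularity lemmas
\cite{TA06}, that on most scales its write steps are nevertheless distributed
like its accesses, so that the symmetry argument still applies.

\begin{lemma}[Fresh pairs]
\label{le:fresh}
Every sequence of $T$ steps that writes each entry of $z$ once satisfies
\begin{equation*}
  \sum_{(i,j)\text{ fresh}}g_{ij}^2
  \leq\frac12\sum_{h\in H}\|G_h\|_F^2+C\bigl(\sqrt{mLT\gamma}+T\gamma\bigr).
\end{equation*}
\end{lemma}
\begin{proof}
Let $\mu$ be the indicator function of the write steps.
For $p\in\{0,\ldots,L\}$, let $\nu_p$ be the indicator function of the steps
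that are the first to access their index within their epoch of height $p$.
We have $\nu_p\geq\nu_{p+1}$.
For a function $\varphi$ on the steps, $\varphi(c)$ denotes its sum over a set
$c$ and $|\varphi|$ its sum over all steps.

A \emph{cell} of height $p$ is a non-empty set consisting of all steps of one
epoch of height $p$ that access one given cluster of height $p$.
The cells form nested partitions of $\{1,\ldots,T\}$.
Since no index is written twice, every cell $c$ of height $p$ satisfies
$\max\{\mu(c),1\}\leq\nu_p(c)$.

\emph{Step 1: An antisymmetric sum.}
Fix $h\in H$ and let $p:=h-2\gamma$ and $q:=h+\gamma$.
Let $w_{ij}:=(G_h)_{ij}^2$ if $i$ and $j$ lie in the same cluster of height
$q$, and $w_{ij}:=0$ otherwise.
We only lose entries in rows $i$ within distance $2^{h+2}$ of the boundary of
such a cluster, so their total weight is $\Ord(m2^{-\gamma})$.
We define
\begin{equation*}
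  f(\tau):=\sum_{\tau'}\sgn(\tau-\tau')\,w_{j_\tau j_{\tau'}}\,\nu_h(\tau'),
\end{equation*}
where $\tau'$ runs through the epoch of height $h$ containing $\tau$.
In $f(\tau_i)$, the fresh pairs $(i,j)$ appear once with a positive sign,
while the stale ones appear at most once, with a negative sign.
The weight $F_h$ of the fresh pairs of height $h$ therefore satisfies
\begin{equation}\label{eq:freshweight}
  2F_h-\|G_h\|_F^2\leq\sum_\tau\mu(\tau)f(\tau)+Cm2^{-\gamma}.
\end{equation}
By (\ref{eq:levelnorms}), $f$ is bounded by a constant.
On a cell of height $p$, it varies only by $\Ord(2^{-\gamma})$:
moving $j_\tau$ within a cluster of height $p$ changes the sum by
$\Ord(2^{p-h})$ due to (\ref{eq:critical}), and moving $\tau$ within an epoch
of height $p$ changes the signs of at most $2^{d(h-\gamma)}$ terms of size
$\Ord(2^{-dh})$.

Let $\lambda$ be the function that takes the value
$\mu(c')/\nu_p(c')\in[0,1]$ on each cell $c'$ of height $q$.
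We have $|\lambda\nu_p|=|\mu|=m$.
The non-zero terms of $f(\tau)$ only involve steps $\tau'$ in the same cell of
height $q$ as $\tau$, and $w$ is symmetric, so exchanging $\tau$ and $\tau'$
shows $\sum_\tau\lambda(\tau)\nu_h(\tau)f(\tau)=0$.
This yields
\begin{equation}\label{eq:antisymmetric}
  \sum_\tau\mu f
  =\sum_\tau(\mu-\lambda\nu_p)f+\sum_\tau\lambda(\nu_p-\nu_h)f
  \lesssim\Delta_h+m2^{-\gamma}+\bigl(|\nu_p|-|\nu_q|\bigr),
\end{equation}
where $\Delta_h$ is the sum of the absolute values of
$\mu(c)-(\lambda\nu_p)(c)$ over all cells $c$ of height $p$.

\emph{Step 2: Entropy.}
For every height $p$ we introduce
\begin{equation*}
  \Phi_p:=\sum_{c}\mu(c)\ln\frac{\nu_p(c)}{\mu(c)}, \qquad
  \Psi_p:=\Phi_p-|\nu_p|,
\end{equation*}
summing over the cells of height $p$ and omitting terms with $\mu(c)=0$.
Due to $0\leq\Phi_p\leq|\nu_p|\leq T$, we have $\Psi_p\in[-T,0]$.
Pinsker's inequality for the measures $\mu$ and $\lambda\nu_p$ of mass $m$
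gives, with $c$ and $c'$ running through the cells of heights $p$ and $q$,
\begin{align*}
  \frac{\Delta_h^2}{2m}
  &\leq\sum_c\mu(c)\ln\frac{\mu(c)}{(\lambda\nu_p)(c)}
   =\Phi_q-\Phi_p+\sum_{c'}\mu(c')\ln\frac{\nu_p(c')}{\nu_q(c')}\\
  &\leq\Phi_q-\Phi_p+|\nu_p|-|\nu_q|=\Psi_q-\Psi_p.
\end{align*}
In the second line we have used $\ln y\leq y-1$ and
$\mu(c')\leq\nu_q(c')\leq\nu_p(c')$.

Since $q-p=3\gamma$, the sum of $\Psi_q-\Psi_p$ over $h\in H$ splits into at
most $3\gamma$ telescoping sums and is bounded by $3\gamma T$.
The same holds for $|\nu_p|-|\nu_q|$.
The Cauchy-Schwarz inequality yields
$\sum_{h\in H}\Delta_h\leq\sqrt{6mLT\gamma}$.
Summing (\ref{eq:freshweight}) and (\ref{eq:antisymmetric}) over $h\in H$ and
using $mL2^{-\gamma}\leq m\leq T$ completes the proof.
\end{proof}

\begin{theorem}[Error bound]
\label{th:error}
Let $G$ be critical, let $S\geq\log m$, and let $x$ be uniformly distributed
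in $\{-1,1\}^\Omega$.
For every algorithm with $S$ bits of workspace, the following holds with
probability at least $1-8^{-S}$:
if all entries of $z$ have been written after $T$ steps, we have
\begin{equation}\label{eq:error}
  \|Gx-z\|_2^2\geq\frac12\|G\|_F^2-C\sqrt{mLT\log S}.
\end{equation}
\end{theorem}
\begin{proof}
If $T\gamma>mL$, the right-hand side is negative for sufficiently large $C$,
since $\|G\|_F^2\lesssim mL$.
Otherwise we have $m\gamma\leq T\gamma\leq\sqrt{mLT\gamma}$.
The heights outside of $H$ contribute $\Ord(m\gamma)$ to $\|G\|_F^2$, so by
Lemma~\ref{le:fresh} the stale pairs have a weight of at least
$\|G\|_F^2/2-C\sqrt{mLT\gamma}$.
Lemma~\ref{le:stale} yields the claim.
\end{proof}

The expectation of $\|Gx\|_2^2$ is $\|G\|_F^2\gtrsim mL$.
An algorithm with $T=o(mL/\log S)$ therefore misses asymptotically at least
half of the squared norm of the result.
This fraction is optimal.

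\begin{example}[Half of the sum]
\label{ex:half}
Let $G$ be the model matrix.
We traverse the cluster tree depth first and read $x_i$ and write $z_i$ on
reaching the leaf $i$.
For every cluster on the current path, we keep the sums of $x$ over its
completed descendants on the next $\lceil\log L\rceil$ levels.
On entering a cluster $t$, we add the contributions of all admissible blocks
$(t,s)$ with an available sum to the value inherited from $t^+$.
This takes $T=2m$ steps and $\Ord(L^{d+2})$ bits and yields $z=G'x$, where
$G'$ contains exactly one of the entries $(i,j)$ and $(j,i)$ of $G$, apart from
pairs of total weight $\Ord(m)$.
The expected squared error is $\|G-G'\|_F^2\leq\|G\|_F^2/2+Cm$.

A second traversal in the opposite order would provide the missing half if we
were allowed to add it to $z$.
Hence Theorem~\ref{th:error} needs the assumption that results are written
only once.
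\end{example}

% ============================================================
\section{Lower bounds for the matrix multiplication}
\label{se:lower}

We now embed many independent copies of the matrix-vector multiplication in
one product of $\mathcal{H}^2$-matrices.
Let $1\leq k_Y\leq k$ and $\Idx:=\Omega\times\{1,\ldots,k\}$, and let the leaf
$i$ of the complete cluster tree carry the indices $\{i\}\times\{1,\ldots,k\}$,
so that $n=mk$.
With the model matrix $G$ we define
\begin{equation}\label{eq:factors}
  X:=G\otimes I_k, \qquad Y:=BJ^*, \qquad B\in\{-1,1\}^{\Idx\times k_Y},
\end{equation}
where $J\in\bbbr^{\Idx\times k_Y}$ is given by
$J_{(i,\alpha),\beta}:=\delta_{\alpha\beta}$.

The matrix $X$ is a fixed $\mathcal{H}^2$-matrix of rank $k$.
The matrix $Y$ is an $\mathcal{H}^2$-matrix of rank $k_Y$ with the bases
$B|_{\hat t}$ and $J|_{\hat t}$ and with identities as transfer and coupling
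matrices.
Every stored number of the factors is either independent of $B$ or equal to
one entry of $B$.
With $A:=XB$, every submatrix of $XY=AJ^*$ belonging to two leaves $t,s$
consists of $A|_{\hat t}$ and $k-k_Y$ zero columns.

\begin{theorem}[Lower bound]
\label{th:lower}
There is a constant $c>0$ with the following property.
Let $0\leq\epsilon<1/\sqrt2$, $\eta:=1/\sqrt2-\epsilon$, and $S\geq\log n$.
Fix one of the following two tasks for the factors (\ref{eq:factors}).
\begin{itemize}
  \item[(a)] \emph{Nearfield:} write matrices $Z_t$ with
    $\|(XY)|_{\hat t\times\hat t}-Z_t\|_F
     \leq\epsilon\|(XY)|_{\hat t\times\hat t}\|_F$ for all leaves~$t$.
  \item[(b)] \emph{Row basis:} write, each in a single step, the leaf matrices
    of a cluster basis of rank $k'\leq c\eta^4k$ that is the row basis of some
    $\mathcal{H}^2$-matrix $Z$ with $\|XY-Z\|_F\leq\epsilon\|XY\|_F$.
\end{itemize}
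If an algorithm with $S$ bits of workspace, for every $B$ and with probability
at least $2/3$, solves this task reading at most $T$ numbers, then
\begin{equation*}
  T+nk_Y\geq c\,\eta^2\,nk_Y\,\frac{\log(n/k)}{\log S}.
\end{equation*}
\end{theorem}
\begin{proof}
Due to $\log(n/k)=dL$, the claim is trivial unless $L\geq1/(cd\eta^2)$, so we
assume this.
We choose $B$ uniformly at random.
The $kk_Y$ vectors $x^{\alpha\beta}:=(B_{(i,\alpha),\beta})_{i\in\Omega}$ are
independent, and $A_{(i,\alpha),\beta}=(Gx^{\alpha\beta})_i$.
Let $N^2:=kk_Y\|G\|_F^2\gtrsim nk_YL$.

\emph{Step 1: An approximation of $A$.}
In case (a), let $\widetilde A|_{\hat t}$ consist of the first $k_Y$ columns
of $Z_t$.
In case (b), let $P$ be the block-diagonal matrix of the orthogonal
projections onto the ranges of the leaf matrices, let $D$ be the diagonal of
$P$, and let $\widetilde A:=(P-D)A$.
Since the diagonal has been removed, the entry
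$\widetilde A_{(i,\alpha),\beta}$ is determined by the $i$-th leaf matrix and
the vectors $x^{\alpha'\beta}$ with $\alpha'\neq\alpha$.

Fix $(\alpha,\beta)$ and condition on all other vectors.
We observe the machine only at the steps that read an entry of
$x^{\alpha\beta}$ or write the item determining one of the entries
$z_i:=\widetilde A_{(i,\alpha),\beta}$.
This is an algorithm for the vector $x^{\alpha\beta}$ with the same set of
states, so Theorem~\ref{th:error} applies.
In a successful run, the numbers of steps of these $kk_Y$ algorithms add up to
at most $T+nk_Y$.
Summing (\ref{eq:error}) and using the Cauchy-Schwarz inequality shows that,
outside an event of probability $kk_Y8^{-S}\leq2^{-S}\leq1/4$, every
successful run satisfies
\begin{equation}\label{eq:sum}
  \|A-\widetilde A\|_F^2\geq\frac{N^2}{2}-C\sqrt{nk_YL\,(T+nk_Y)\log S}.
\end{equation}

\emph{Step 2: Its accuracy.}
The variable $\|Gx^{\alpha\beta}\|_2^2$ has the mean $\|G\|_F^2$ and a
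variance of at most
$2\|G^2\|_F^2\leq2\|G\|_2^2\|G\|_F^2\lesssim\|G\|_F^4/L$.
The fourth moment of $(Gx^{\alpha\beta})_i$ is at most
$3\|g_i\|_2^4\lesssim L^2$.
By the inequalities of Chebyshev and Markov, each of the bounds
\begin{equation}\label{eq:moments}
  \|A\|_F\leq(1+CL^{-1/2})N, \qquad
  \sum_{i,\alpha,\beta}A_{(i,\alpha),\beta}^4\leq Cnk_YL^2
\end{equation}
holds with probability at least $5/6$.
Due to $1/3+1/4+1/6+1/6<1$, there is a successful run satisfying both
(\ref{eq:sum}) and (\ref{eq:moments}).

In case (a), this run has $\|A-\widetilde A\|_F\leq\epsilon\|A\|_F$.
In case (b), the range of $Z|_{\hat t\times\hat s}$ lies in that of the leaf
matrix of $t$ for all but at most $3^d$ leaves $s$, and therefore
\begin{equation*}
  (m-3^d)\|A-PA\|_F^2\leq\|XY-Z\|_F^2\leq\epsilon^2m\|A\|_F^2.
\end{equation*}
The diagonal entries of $D$ lie in $[0,1]$ and add up to at most $mk'$, so the
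Cauchy-Schwarz inequality and (\ref{eq:moments}) yield
\begin{equation*}
  \|DA\|_F^2\leq(k_Ymk')^{1/2}(Cnk_YL^2)^{1/2}
  \lesssim(k'/k)^{1/2}N^2\leq\sqrt c\,\eta^2N^2.
\end{equation*}
We have $1/m\leq1/L\leq cd\eta^2$.
If $c$ is small enough, we thus obtain in both cases
\begin{equation*}
  \|A-\widetilde A\|_F^2\leq(\epsilon+3\eta/4)^2N^2
  =(1/\sqrt2-\eta/4)^2N^2\leq(1/2-\eta/4)N^2.
\end{equation*}
Comparing with (\ref{eq:sum}) gives
$\eta\,nk_YL\lesssim\sqrt{nk_YL\,(T+nk_Y)\log S}$, and the claim follows.
\end{proof}

Task (a) with $k_Y=k$ proves (\ref{eq:main}), since $nk$ numbers have to be
written.
In task (b), neither the nearfield nor the coupling matrices have to be
computed.
If $k\geq1/(c\eta^4)$, we can take $k_Y=\lfloor c\eta^4k\rfloor$.
The product then has rank at most $k_Y$, so a basis of the required rank exists
even for $\epsilon=0$, and the theorem bounds the cost of finding one.

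% ============================================================
\section{Multiplication in three sweeps}

We turn to the upper bound and consider arbitrary $\mathcal{H}^2$-matrices $X$
and $Y$ of rank $k$ for a cluster tree satisfying (\ref{eq:standard}).
We will save storage by recomputing the data of an upward sweep when a
downward sweep needs them.
To pay for this only once, we arrange the multiplication so that it contains a
single downward sweep.
The ingredients of this section are those of \cite[Chapters~6 and~7]{BO10} and
\cite{BO23}, and as in \cite{BO24} we compress the exact product.

For a set $\mathcal{B}$ of clusters on one level, let $N_\rho(\mathcal{B})$
contain all clusters within distance $\rho$ of an element of $\mathcal{B}$, and
let $\chil(\mathcal{B})$ contain all children of its elements.
The \emph{input data} of a cluster are its leaf and transfer matrices and the
coupling and nearfield matrices of the blocks it belongs to.

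\begin{definition}[Three-sweep computation]
A \emph{three-sweep computation} of radius $\rho$ attaches three records of
$\Ord(k^2)$ numbers to every cluster $t$, each obtained by a deterministic rule
in $\Ord(k^3)$ operations:
\begin{itemize}
  \item $\mathsf a_t$ from the input data of $N_\rho(t)$ and
    $\chil(N_\rho(t))$ and from $\mathsf a_s$ for $s\in\chil(N_\rho(t))$,
  \item $\mathsf b_t$ from $\mathsf a_t$ and, unless $t$ is the root,
    $\mathsf b_{t^+}$,
  \item $\mathsf c_t$ from $\mathsf b_t$ and from $\mathsf c_s$ for
    $s\in\chil(N_\rho(t))$.
\end{itemize}
Every item of the result is assigned to one of the records $\mathsf c_t$ and
contained in it.
\end{definition}

As usual, we count an eigenvalue problem of dimension $\Ord(k)$ as $\Ord(k^3)$
operations and disregard rounding errors.

\paragraph*{Induced bases.}
The products $P_s:=W_{X,s}^*V_{Y,s}$ can be computed directly in the leaves and
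by $P_s=\sum_{s'\in\chil(s)}F_{X,s'}^*P_{s'}E_{Y,s'}$ otherwise.
The induced bases are
\begin{equation*}
  V_t^0:=\begin{pmatrix}V_{X,t}&
     (X|_{\hat t\times\hat s}V_{Y,s})_{s\in N_1(t)}\end{pmatrix},\qquad
  W_r^0:=\begin{pmatrix}W_{Y,r}&
     (Y|_{\hat s\times\hat r}^*W_{X,s})_{s\in N_1(r)}\end{pmatrix}.
\end{equation*}
If $u\in N_1(t^+)$, the rows $\hat t$ of $X|_{\hat t^+\times\hat u}V_{Y,u}$ are
given by $\sum_{s\in\chil(u)}X|_{\hat t\times\hat s}V_{Y,s}E_{Y,s}$.
Here $X|_{\hat t\times\hat s}V_{Y,s}$ either is a block of $V_t^0$ or equals
$V_{X,t}S_{X,ts}P_s$.
Hence $V^0$ is a cluster basis, and its transfer matrix $E_t^0$ can be computed
from the input data and the products $P_s$ of the clusters in
$\chil(N_1(t^+))\subseteq N_3(t)$.
The same holds for $W^0$ and its transfer matrices $F_r^0$.

Let $X_\ell$ and $Y_\ell$ keep only the blocks of neighbouring clusters on
level $\ell$, so that $X_0=X$ and $Y_0=Y$.
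The differences $X':=X_{\ell-1}-X_\ell$ and $Y':=Y_{\ell-1}-Y_\ell$ consist of
the admissible blocks on level $\ell$, and we have
\begin{equation*}
  X_{\ell-1}Y_{\ell-1}-X_\ell Y_\ell=X'Y'+X_\ell Y'+X'Y_\ell.
\end{equation*}
For $t,r$ on level $\ell$, the block $(t,r)$ of the right-hand side is a sum of
terms
\begin{equation*}
  V_{X,t}S_{X,ts}P_sS_{Y,sr}W_{Y,r}^*,\qquad
  (X|_{\hat t\times\hat s}V_{Y,s})S_{Y,sr}W_{Y,r}^*,\qquad
  V_{X,t}S_{X,ts}(Y|_{\hat s\times\hat r}^*W_{X,s})^*
\end{equation*}
with $s\in\chil(N_1(t^+))$, where $s\in N_1(t)$ in the second and $s\in N_1(r)$
in the third case.
Collecting the middle factors, we can write it as $V_t^0D_{tr}(W_r^0)^*$.
Induction yields
\begin{equation}\label{eq:accumulate}
  (XY-X_\ell Y_\ell)|_{\hat t\times\hat r}=V_t^0K_{tr}(W_r^0)^*,\qquad
  K_{tr}:=E_t^0K_{t^+r^+}(F_r^0)^*+D_{tr},
\end{equation}
starting with $K_{tr}:=0$ on level zero.

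\paragraph*{Coarsening.}
For a leaf $t$ we let $V_t:=I$, and otherwise we let $V_t$ be the
block-diagonal matrix formed by $V_{t'}^0$ for $t'\in\chil(t)$.
This is a cluster basis of rank at most $2^d(3^d+1)k$.
Its transfer matrix $E_t$ consists of zero columns and either $V_t^0$, if $t$
is a leaf, or the stacked matrices $E_{t'}^0$ of the children.
We define $W_r$ and $F_r$ in the same way.

If $(t,r)$ is admissible on a level $\ell<L$, the children of $t$ and those of
$r$ have a distance of at least three by (\ref{eq:parents}), so
$X_{\ell+1}Y_{\ell+1}$ vanishes on this block.
By (\ref{eq:accumulate}) we have
\begin{equation*}
  (XY)|_{\hat t\times\hat r}=V_tS_{tr}W_r^*,\qquad
  S_{tr}:=(K_{t'r'})_{t'\in\chil(t),\,r'\in\chil(r)}.
\end{equation*}
On level $L$, both the coupling and the nearfield matrices are given by
\begin{equation*}
  S_{tr}:=(XY)|_{\hat t\times\hat r}
  =V_t^0K_{tr}(W_r^0)^*
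   +\sum_{s\in N_1(t)\cap N_1(r)}X|_{\hat t\times\hat s}Y|_{\hat s\times\hat r}.
\end{equation*}
We have found an exact representation of $XY$ of rank $\Ord(k)$ in the original
block structure.

\paragraph*{Compression.}
The Gram matrices $\Gamma_{V,t}:=V_t^*V_t$ are identities in the leaves and
satisfy $\Gamma_{V,t}=\sum_{t'\in\chil(t)}E_{t'}^*\Gamma_{V,t'}E_{t'}$
otherwise, and likewise for $\Gamma_{W,r}:=W_r^*W_r$.
The number $\omega_{tr}:=\|(XY)|_{\hat t\times\hat r}\|_2^2$ is the largest
eigenvalue of $\Gamma_{V,t}S_{tr}\Gamma_{W,r}S_{tr}^*$.
We define weights by $M_t:=0$ in the root and
\begin{equation}\label{eq:weights}
  M_t:=2^{d+1}E_tM_{t^+}E_t^*
       +\sum_r\omega_{tr}^{-1}S_{tr}\Gamma_{W,r}S_{tr}^*,
\end{equation}
summing over the admissible blocks $(t,r)$ with $\omega_{tr}\neq0$.

The new basis $Q_t$ and the matrices $R_t=Q_t^*V_t$ are constructed from the
leaves upwards.
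Let $U_t:=I$ in a leaf, and otherwise let $U_t$ be the block-diagonal matrix
formed by the children's matrices $Q_{t'}$.
The matrix $\widehat V_t:=U_t^*V_t$ is the identity in the first case and
consists of the stacked products $R_{t'}E_{t'}$ in the second.
Let $\widehat Q_t$ contain the smallest number of orthonormal leading
eigenvectors of $\widehat V_tM_t\widehat V_t^*$ such that the remaining
eigenvalues add up to at most $\epsilon^2/4$, and let
$Q_t:=U_t\widehat Q_t$ and $R_t:=\widehat Q_t^*\widehat V_t$.
Only $\widehat Q_t$ is stored, since it provides the leaf matrix or the
children's transfer matrices.

Applying the same procedure to $(XY)^*$ yields $M_r'$, $Q_r'$, and $R_r'$.
The result $Z$ has the bases $Q$ and $Q'$, the coupling matrices
$R_tS_{tr}(R_r')^*$, and the exact nearfield.

\begin{lemma}[Three sweeps]
\label{le:sweeps}
The construction of $Z$ is a three-sweep computation of radius seven, and so is
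that of the exact representation.
The ranks of $Z$ exceed neither $2^d(3^d+1)k$ nor the rank of $XY$, and
\begin{align}\label{eq:blockrelative}
  \|(XY-Z)|_{\hat t\times\hat r}\|_F
  &\leq\epsilon\|(XY)|_{\hat t\times\hat r}\|_2 &
  &\text{ for all admissible blocks } (t,r).
\end{align}
\end{lemma}
\begin{proof}
The matrices $P_s$, $E_s$, $F_s$, $\Gamma_{V,s}$, $\Gamma_{W,s}$ can be computed
from the same five matrices of the clusters in $\chil(N_1(s))$ and from the
input data of $N_1(s)$ and $\chil(N_1(s))$.
We let $\mathsf a_t$ contain these matrices and the input data for all clusters
in $N_6(t)$ and $\chil(N_6(t))$.
We let $\mathsf b_t$ contain $\mathsf a_t$, the matrices $K_{tr}$ and $K_{rt}$
for $r\in N_3(t)$, the matrices $S_{tr}$ and $S_{rt}$, and the weights $M_t$ and
$M_t'$.
By (\ref{eq:parents}), (\ref{eq:accumulate}), and (\ref{eq:weights}), they can
be computed from $\mathsf a_t$ and $\mathsf b_{t^+}$.
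Finally, $\mathsf c_t$ contains $\mathsf b_t$, the matrices $\widehat Q_t$ and
$R_t$ and their counterparts for the columns, and the new coupling matrices of
the admissible blocks $(t',r')$ with $t'\in\chil(t)$, for which we have
$r'\in\chil(N_1(t))$.
For the exact representation we omit the Gram matrices and everything that
depends on them.

By (\ref{eq:weights}), $V_uM_uV_u^*$ is the sum of the matrices
\begin{equation*}
  2^{(d+1)j}\omega_{tr}^{-1}(XY)|_{\hat u\times\hat r}(XY)|_{\hat u\times\hat r}^*
\end{equation*}
over all non-zero admissible blocks $(t,r)$ such that $u$ is a descendant of
$t$ lying $j\geq0$ levels below it.
This implies the rank bounds and
\begin{equation*}
  \|(I-\widehat Q_u\widehat Q_u^*)U_u^*(XY)|_{\hat u\times\hat r}\|_F^2
  \leq2^{-(d+1)j}\omega_{tr}\,\epsilon^2/4.
\end{equation*}
The two terms on the right-hand side of
$I-Q_uQ_u^*=(I-U_uU_u^*)+U_u(I-\widehat Q_u\widehat Q_u^*)U_u^*$ have orthogonal
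ranges.
By induction, $\|(I-Q_tQ_t^*)(XY)|_{\hat t\times\hat r}\|_F^2$ is therefore the
sum of the above errors over all descendants $u$ of $t$.
There are at most $2^{dj}$ of them for each $j$, so the sum is at most
$\omega_{tr}\epsilon^2/2$.
The projection of the columns adds at most the same amount, and we obtain
(\ref{eq:blockrelative}).
\end{proof}

% ============================================================
\section{Checkpoints}

It remains to perform a three-sweep computation without storing all records.
We keep the records $\mathsf a_t$ only for the next $\kappa$ levels below a
checkpoint and recompute the deeper ones when the recursion reaches them.

Since records depend on the children of neighbouring clusters, a recursion
over single clusters would multiply the work by a constant on every level.
We therefore treat entire tiles at once.
For a set $\mathcal{B}$ of clusters on one level, the function
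$\operatorname{split}(\mathcal{B})$ cuts $\mathbb{Z}^d$ into cubes of side
length $w:=8\rho dL$, using a new uniformly random offset from
$\{0,\ldots,w-1\}^d$.
It groups the clusters $t\in\mathcal{B}$ by the cube containing $p_t$ and
returns the non-empty groups, called \emph{tiles}.

The algorithm is given in Figure~\ref{fi:sweeps}.
We call ``ascend'' for the root, compute the root's record $\mathsf b_t$, and
call ``descend'' for the root.
This last call \emph{owns} the root, and a recursive call of ``descend'' owns
the clusters of its tile whose parents are owned by its caller.
Every cluster has exactly one owner, so every result is written once.

\begin{figure}
  \begin{quotation}
    \begin{tabbing}
      \textbf{procedure} ascend($\mathcal{B}$);\\
      \textbf{begin}\\
      \quad\= \textbf{for}
        $\mathcal{B}'\in\operatorname{split}(\chil(N_\rho(\mathcal{B})))$
        \textbf{do} ascend($\mathcal{B}'$);\\
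      \> Compute and return $\mathsf a_t$ for $t\in\mathcal{B}$,
         release all other local data\\
      \textbf{end}\\[1ex]
      \textbf{procedure} descend($\mathcal{B}$);\\
      \textbf{begin}\\
      \> \textbf{if} the level of $\mathcal{B}$ is a multiple of $\kappa$
         \textbf{then}\\
      \> \quad\= \textbf{for}
        $\mathcal{B}'\in\operatorname{split}(\chil(N_{2\rho}(\mathcal{B})))$
        \textbf{do}\\
      \> \> \quad\= ascend($\mathcal{B}'$), copying $\mathsf a_s$ to this
        call's table for all\\
      \> \> \> descendants $s$ of $N_{2\rho}(\mathcal{B})$ on the next $\kappa$
        levels;\\
      \> Compute $\mathsf b_s$ for $s\in\chil(N_{2\rho}(\mathcal{B}))$ using the
        innermost table;\\
      \> \textbf{for}
        $\mathcal{B}'\in\operatorname{split}(\chil(N_\rho(\mathcal{B})))$
        \textbf{do} descend($\mathcal{B}'$);\\
      \> Compute $\mathsf c_t$ for $t\in\mathcal{B}$ and write the results of
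        owned clusters;\\
      \> Return these records, release all other local data\\
      \textbf{end}
    \end{tabbing}
  \end{quotation}
  \caption{A three-sweep computation with checkpoints on every $\kappa$-th level}
  \label{fi:sweeps}
\end{figure}

\begin{theorem}[Upper bound]
\label{th:upper}
Assume (\ref{eq:standard}), and let $\kappa\geq1$ be an integer.
For $\mathcal{H}^2$-matrices $X$ and $Y$ of rank $k$, both the exact
representation of $XY$ and the approximation $Z$ satisfying
(\ref{eq:blockrelative}) can be computed with a workspace of
\begin{equation*}
  \Ord(k^2L^{d+1}2^{d\kappa})
\end{equation*}
numbers, writing each number of the result once and never reading it.
The expected numbers of operations and of accesses are
$\Ord(nk^2(1+L/\kappa))$ and $\Ord(nk(1+L/\kappa))$, respectively.
The result does not depend on the random choices.
\end{theorem}
\begin{proof}
We apply the algorithm to the computation of Lemma~\ref{le:sweeps}.
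The procedure ``ascend'' computes $\mathsf a_s$ at least once for all
descendants of its tile, so the tables are filled completely.
For $\mathcal{B}'\subseteq\chil(N_\rho(\mathcal{B}))$, (\ref{eq:parents}) implies
$N_{2\rho}(\mathcal{B}')\subseteq\chil(N_{2\rho}(\mathcal{B}))$.
By induction, whenever descend($\mathcal{B}$) is called, the records
$\mathsf b_s$ are known on $N_{2\rho}(\mathcal{B})$, and the innermost table
covers $\chil(N_{2\rho}(\mathcal{B}))$ at the time it is used.
Thus all records are computed correctly.

At most $L+1$ calls are active at a time.
Each holds $\Ord(w^d)$ records and possibly a table of $\Ord(w^d2^{d\kappa})$
records, and this proves the bound for the workspace.

If sets and tables are addressed by relative coordinates, a call with the tile
$\mathcal{B}$ takes $\Ord(k^3\#\mathcal{B})$ operations and
$\Ord(k^2\#\mathcal{B})$ accesses, apart from its recursive calls.
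Due to $\#\ct=\Ord(n/k)$, it suffices to prove that every cluster $u$ belongs to
the tiles of $\Ord(1+L/\kappa)$ calls in expectation.

Let $u_\ell$ be the ancestor of $u$ on level $\ell$, including $u$ itself.
We say that a call on level $\ell$ is \emph{close} if its tile satisfies
$u_\ell\in N_{4\rho}(\mathcal{B})$.
All recursive calls use tiles
$\mathcal{B}'\subseteq\chil(N_{2\rho}(\mathcal{B}))$, so by (\ref{eq:parents})
the caller of a close call is close.
The positions within distance $4\rho$ of $u_{\ell+1}$ form a cube with $8\rho$
gaps in each direction, and each gap is cut with probability $1/w$.
Conditionally on all earlier choices, one application of ``split'' therefore
produces in expectation at most
\begin{equation*}
  \beta:=(1+8\rho/w)^d\leq e^{1/L}
\end{equation*}
close calls.
The expected numbers $d_\ell$ and $a_\ell$ of close calls of ``descend'' and
``ascend'' satisfy $d_0=a_0=1$ and
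\begin{equation*}
  d_{\ell+1}\leq\beta d_\ell,\qquad
  a_{\ell+1}\leq\begin{cases}
    \beta(a_\ell+d_\ell) &\text{ if } \kappa \text{ divides } \ell,\\
    \beta a_\ell &\text{ otherwise}.
  \end{cases}
\end{equation*}
We conclude $d_\ell\leq e$ and $a_\ell\leq e(2+L/\kappa)$.
Every call whose tile contains $u$ is close, so the proof is complete.
\end{proof}

\begin{remark}[Complexity]
For fixed $\delta>0$, the choice $\kappa=\lceil\delta\log(n)/(2d)\rceil$ leads
to $\Ord(nk^2)$ expected operations and a workspace of $\Ord(k^2n^\delta)$
numbers, with constants depending on $\delta$.
The checkpoints do not affect rounding errors, since every record is obtained
by the same rule from the same data as in three ordinary sweeps.
We have used Gram matrices for brevity and have not optimized the constants.
An implementation should use triangular weights as in \cite{BO23}.
\end{remark}

Theorem~\ref{th:upper} measures the workspace in numbers, while
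Theorem~\ref{th:lower} measures it in bits.
For integer coefficients we can compare both in the same model.

\begin{corollary}[Trade-off]
\label{co:tradeoff}
Consider the complete cluster tree with $k$ indices per leaf and factors of rank
$k$ whose stored numbers are integers of absolute value at most $n$.
Fix $0\leq\epsilon<1/\sqrt2$.
There is a constant $C$ such that for all $S\geq(k\log n)^C$,
\begin{equation*}
  \Theta\Bigl(nk\Bigl(1+\frac{\log(n/k)}{\log S}\Bigr)\Bigr)
\end{equation*}
is the optimal worst-case expected count of numbers read or written by an
algorithm with $S$ bits of workspace that always computes an
$\mathcal{H}^2$-matrix approximating every admissible and every nearfield block
of the product with a relative Frobenius error of at most $\epsilon$.
\end{corollary}
\begin{proof}
For the lower bound, we scale the model matrix by $2^{\lfloor dL/2\rfloor}$ to
make it integral and apply Theorem~\ref{th:lower}(a) with $k_Y=k$ and with $T$
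equal to three times the expected number of reads.
The diagonal nearfield matrices account for $nk$ numbers written.

For the upper bound, we compute the exact representation, which only requires
additions and multiplications of integers.
The entries of $P_s$ have $\Ord(L\log n)$ bits, and every level of
(\ref{eq:accumulate}) adds $\Ord(L\log n)$ bits, so $\Ord(\log^3n)$ bits per
number suffice.
With $\kappa:=\lfloor\log(S)/(2d)\rfloor$, Theorem~\ref{th:upper} requires
$\Ord(k^2\log^{d+4}(n)\sqrt S)$ bits.
If $C$ is sufficiently large, we have $\kappa\geq1$, and this is at most $S$.
\end{proof}

In conclusion, if the result cannot serve as workspace, the linear complexity of
the $\mathcal{H}^2$-matrix multiplication depends on intermediate storage of
polynomial size, but any positive exponent is sufficient.
For bounded rank and a workspace of a sufficiently high fixed power of $\log n$,
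the optimal number of accesses is of the order $n\log n/\log\log n$.

The lower bound counts accesses, so a factor of $k$ remains between it and the
number of arithmetic operations in Theorem~\ref{th:upper}.
It is also open whether the upper bound extends to all block trees admitted in
\cite{BO23}, since the tiles rely on the geometry of dyadic cubes.

% ============================================================
\end{document}
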